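# LOCAL SOUNDNESS WITHOUT KL EXPANSIONS: A SHORT PROOF FOR GEOMETRIC INFORMATION FLOW

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Information Flow (GIF) scores the dependence of a language model's output on a span of its prompt. Its main guarantee is that the score bounds, up to $o(\tau)$, the mutual information between a Gaussian span perturbation of variance $\tau$ and the next token. The existing proof expands a Kullback–Leibler (KL) divergence to second order and averages the remainder by dominated convergence. We give a proof that needs neither step. Once probabilities are raised to the power $2/3$, KL divergence is bounded globally by a squared Euclidean length, with the sharp constant and no remainder. Soundness then follows from the triangle inequality. The argument is self-contained, keeps the original hypothesis, and gives an error term $O(\tau^{3/2})$, whose exponent is optimal.

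## 1 Introduction

A language-model agent may read untrusted or confidential text shortly before it acts. To enforce a security policy, one needs to know how much the action depends on that text. Štorek et al. (2026) measure this dependence by perturbing the text's embeddings and asking how much the next token reveals about the perturbation. Their main theorem, *local soundness*, says that a score computed from one Jacobian bounds this information to first order.

The difficulty lies in a constant. Bounding KL divergence by the $\chi^2$ divergence gives a quadratic expression immediately, but loses a factor of two. The existing proof recovers that factor from the curvature of KL divergence, and must then control the error of a local expansion under a Gaussian of unbounded support.

We obtain the correct constant from an inequality that holds everywhere. It compares KL divergence with Euclidean length in the $2/3$-power coordinates known in statistics as Anscombe residuals. Its proof uses only $\sinh v\ge v$ for $v\geq 0$. What remains is to linearize a bounded vector-valued map.

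This paper contributes (1) a short proof of local soundness as stated in Theorem 2.3 of Štorek et al.; (2) a bound at every perturbation scale, from the same argument; and (3) an example showing that the resulting error exponent cannot be improved.

## 2 Geometric Information Flow

This section fixes the model and states the results. The complete proof is in Appendix A, and uses no result of the GIF paper.

### 2.1 Setup and Local Geometry

Fix a prompt $x$ and a span $T$ whose embeddings form a vector $x_T\in\mathbb R^d$. Substituting $\xi$ for $x_T$ produces a hidden state $h_T(\xi)\in\mathbb R^m$ and a distribution on $V$ tokens,

$$\pi_T(\xi):=\operatorname{softmax}(Wh_T(\xi)+b).$$

The map $h_T$ is measurable, as is needed to define the channel below. Suppressing the dependence on $x$ and $T$, write

$$p:=\pi_T(x_T),\qquad J:=Dh_T(x_T),\qquad M:=J^\top W^\top\big(\operatorname{diag}(p)-pp^\top\big)WJ. \tag{1}$$

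Every $p_i$ is positive, and $M$ is called the *Fisher pullback*. Vector norms are Euclidean and logarithms are natural. The hypothesis is that of Štorek et al.

**Assumption 2.1** (Local regularity). For some $r>0$ and $K\ge0$,

$$\|h_T(x_T+u)-h_T(x_T)-Ju\|\le K\|u\|^2\qquad\text{whenever }\|u\|\le r.$$

Draw $U\sim\mathcal N(0,\tau I_d)$, and then draw a token $Y$ from $\pi_T(x_T+U)$. The true flow is the mutual information $I(U;Y)$, the KL divergence of the joint law from the product of its marginals. The score meant to bound it is

$$\mathrm{GIF}_T(\tau;x):=\tfrac12\log\det(I_d+\tau M). \tag{2}$$

### 2.2 From Information Flow to Euclidean Length

The proof has one lemma.

**Lemma 2.2** (Two-thirds power bound). *Let $\phi(t):=t\log t-t+1$. For every $t>0$,*

$$\boxed{\,0\le\phi(t)\le\tfrac98\big(t^{2/3}-1\big)^2.\,} \tag{3}$$

Accordingly, we describe the model's output by the coordinates

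$$\rho_i(u):=\frac{\pi_T(x_T+u)_i}{p_i},\qquad \psi_i(u):=\tfrac32\sqrt{p_i}\,\big(\rho_i(u)^{2/3}-1\big),\qquad i=1,\dots,V. \tag{4}$$

The divergence of the perturbed output from $p$ equals $\sum_i p_i\phi(\rho_i(u))$. By Lemma 2.2, it is at most $\frac12\|\psi(u)\|^2$, however large $u$ is.

### 2.3 Local Soundness

**Theorem 2.3** (Local soundness of GIF). *Under Assumption 2.1, there is a constant $C$, independent of $\tau$, such that for all $\tau>0$,*

$$\sqrt{2I(U;Y)}\le\sqrt{\tau\operatorname{tr}M}+C\tau\sqrt{d(d+2)}. \tag{5}$$

*Consequently,*

$$I(U;Y)\le\mathrm{GIF}_T(\tau;x)+O(\tau^{3/2}),\qquad\tau\to0^+. \tag{6}$$

*In particular, $I(U;Y)\le\mathrm{GIF}_T(\tau;x)+o(\tau)$.*

In outline, Lemma 2.2 bounds $\sqrt{2I(U;Y)}$ by the $L^2$ norm of $\psi(U)$. The map $\psi$ differs by at most $C\|u\|^2$ from a linear map with Gram matrix $M$. The two terms in Eq. 5 bound the $L^2$ norms of the linear part and of this difference.

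## 3 Assessment

### 3.1 Which parts of the earlier proof become unnecessary?

Table 1 compares the two arguments. The savings are in its first two rows. We never expand KL divergence, so there is no KL remainder to estimate. We also never interchange a limit and an expectation.

Table 1: Ingredients of the two proofs.

| Task | Štorek et al. | This paper |
|---|---|---|
| Obtain the quadratic form with constant $1/2$ | Second-order softmax-KL expansion, pulled back to the span (Lemma B.3; quantified in Lemmas B.7–B.8 and Theorem 2.2) | Eq. 3 and one first derivative |
| Average over the perturbation | Dominating function, rescaling, and dominated convergence (Lemma B.10) | Boundedness of $\psi$ and the triangle inequality |
| Remove the output marginal | Variational identity (Theorem B.2, Lemma B.9) | The same reduction, in the form $\phi\ge0$ |
| Pass from trace to GIF | Eigenvalue estimate (Lemma B.6) | Linear coefficient of the determinant |

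Both proofs use boundedness to handle perturbations far from the prompt. The rate in Eq. 6 could also be extracted from their cubic faithfulness estimate (their Theorem 2.2), which our argument does not need.

### 3.2 Why is the exponent two-thirds?

For $\alpha\neq0$, as $s\to0$,

$$\frac{((1+s)^\alpha-1)^2}{2\alpha^2}-\phi(1+s)=\frac{3\alpha-2}{6}\,s^3+O(s^4).$$

This changes sign at $s=0$ unless $\alpha=2/3$. Thus no other power gives an upper bound with the sharp constant. In particular, the familiar Pearson ($\alpha=1$) and Hellinger ($\alpha=1/2$) coordinates both fail.

### 3.3 Does the shorter proof lose anything?

It loses neither generality nor accuracy in the order of the error. If Assumption 2.1 is weakened to differentiability at $x_T$, the argument still gives the $o(\tau)$ bound (Appendix B.1). Under Assumption 2.1, the true flow can exceed GIF by a positive multiple of $\tau^{3/2}$ (Appendix B.2).

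## 4 Related Work

**Fisher Geometry of Language Models.** The score, the regularity assumption, and the soundness theorem are due to Štorek et al. (2026), whose proof is the closest to ours. We keep their comparison with the base distribution $p$ and their passage through $\operatorname{tr}M$, and replace the analysis between these two steps. Cavanagh et al. (2026) study the same pullback empirically as a way to measure distance between prompts.

**Weak-Signal Asymptotics.** The first-order relation between mutual information and Fisher information is classical (Ibragimov & Khas'minskii, 1972; Prelov & van der Meulen, 1993). Kostal (2010) derives it by Taylor expansion for twice continuously differentiable channels. Polyanskiy & Wu (2025) give a textbook treatment of the local behavior of divergence and of the variational bound on mutual information. These works concern two-sided asymptotics for general output spaces. Soundness is one-sided, which lets a global inequality replace the expansion.

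**Functional Inequalities.** Aras et al. (2019) bound mutual information through logarithmic Sobolev inequalities. Their bounds involve Fisher information averaged over the prior. Here that would require control of derivatives away from the prompt, which Assumption 2.1 does not provide.

**Power Transformations.** The coordinates in Eq. 4 are the Anscombe residuals of Poisson regression, whose numerical closeness to deviance residuals is well known (McCullagh & Nelder, 1989, §2.4). In that language, Lemma 2.2 says that the deviance residual never exceeds the Anscombe residual in absolute value. We claim no priority for the transformation or the scalar inequality. Our contribution is their use to prove soundness.

## 5 Conclusion

Local soundness of GIF follows from a scalar inequality, a linearization, and the triangle inequality. In $2/3$-power coordinates, KL divergence has a sharp Euclidean upper bound, and the optimal error exponent follows without further work.

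## AI Use Statement

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## References

Efe Aras, Kuan-Yun Lee, Ashwin Pananjady, and Thomas A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors, 2019. arXiv:1902.08582.

Harry Cavanagh, Edward Hirst, Guto Leoni Santos, and Tomás S. R. Silva. Prompt geometry: Pullback Fisher metrics for LLM interpretability, 2026. arXiv:2611.37472.

I. A. Ibragimov and R. Z. Khas'minskii. Weak signal transmission in a memoryless channel. *Problems of Information Transmission*, 8(4):290–299, 1972.

Lubomir Kostal. Information capacity in the weak-signal approximation. *Physical Review E*, 82:026115, 2010.

Peter McCullagh and John A. Nelder. *Generalized Linear Models*. Chapman and Hall, second edition, 1989.

Yury Polyanskiy and Yihong Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

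V. V. Prelov and E. C. van der Meulen. An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals. *IEEE Transactions on Information Theory*, 39(5):1728–1735, 1993.

Adam Štorek, Nikolaus Holzer, Zhuo Zhang, and Suman Jana. GIF: Locally sound geometric information flow control for LLMs, 2026. arXiv:2606.23277. Statement numbers here follow the conference manuscript of the same title.

## A Local Soundness: Full Proof

### A.1 The Two-Thirds Power Bound

*Proof of Lemma 2.2.* The three expressions in Eq. 3 vanish at $t=1$. With $v:=\frac13\log t$, their derivatives in $t$ are

$$0,\qquad \log t=3v,\qquad \tfrac32\big(t^{1/3}-t^{-1/3}\big)=3\sinh v.$$

For $t\ge1$ we have $0\le v\le\sinh v$, and for $t\le1$ both inequalities reverse. Integrating from $1$ to $t$ gives Eq. 3 in either case. □

### A.2 The Soundness Guarantee

*Proof of Theorem 2.3.*

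**Step 1: Bound the information by a squared length.** Put $R_i:=\rho_i(U)\in(0,1/p_i]$. The joint law of $(U,Y)$ has density $\rho_i(u)/\mathbb ER_i$ at $(u,i)$ with respect to the product of its marginals. Hence

$$I(U;Y)=\sum_ip_i\,\mathbb E\Big[R_i\log\frac{R_i}{\mathbb ER_i}\Big]=\sum_ip_i\big(\mathbb E\phi(R_i)-\phi(\mathbb ER_i)\big)\le\tfrac12\,\mathbb E\|\psi(U)\|^2. \tag{7}$$

The second equality holds because the affine parts of $\phi$ cancel. The inequality applies the upper bound of Lemma 2.2 to $\phi(R_i)$ and the lower bound to $\phi(\mathbb ER_i)$.

**Step 2: Linearize $\psi$.** By Eq. 4, $\psi(u)$ is a smooth function of the hidden state $h_T(x_T+u)$, and $\psi(0)=0$. By Assumption 2.1, that hidden state is $h_T(x_T)+Ju+O(\|u\|^2)$. So, with $B:=D\psi(0)$, there are $C,\delta>0$ such that

$$\|\psi(u)-Bu\|\le C\|u\|^2 \tag{8}$$

for $\|u\|\le\delta$. Since $0<\rho_i\le1/p_i$, the map $\psi$ is bounded. Taking $C\ge\delta^{-2}\sup\|\psi\|+\delta^{-1}\|B\|_{\mathrm{op}}$ therefore makes Eq. 8 valid for every $u$.

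At the base logits, the $i$th softmax coordinate has gradient $p_i(e_i-p)$, where $e_i$ is the $i$th standard basis vector. The function $\frac32(t^{2/3}-1)$ has slope $1$ at $t=1$. Thus row $i$ of $B$ is $\sqrt{p_i}\,(e_i-p)^\top WJ$. Since $\sum_ip_i(e_i-p)(e_i-p)^\top=\operatorname{diag}(p)-pp^\top$, we get $B^\top B=M$.

**Step 3: Apply the triangle inequality.** We have $\mathbb E\|BU\|^2=\tau\operatorname{tr}M$ and $\mathbb E\|U\|^4=d(d+2)\tau^2$. By Eq. 7, Eq. 8, and the triangle inequality in $L^2$,

$$\sqrt{2I(U;Y)}\le\sqrt{\mathbb E\|BU\|^2}+C\sqrt{\mathbb E\|U\|^4}=\sqrt{\tau\operatorname{tr}M}+C\tau\sqrt{d(d+2)}.$$

This is Eq. 5, and squaring it gives $I(U;Y)\le\frac\tau2\operatorname{tr}M+O(\tau^{3/2})$. Finally, $\det(I_d+\tau M)=1+\tau\operatorname{tr}M+O(\tau^2)$, so $\mathrm{GIF}_T(\tau;x)=\frac\tau2\operatorname{tr}M+O(\tau^2)$. Eq. 6 follows. □

## B Generality and Sharpness

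This appendix proves the two claims of § 3.3. Neither is needed for Theorem 2.3.

### B.1 Soundness Under Differentiability

**Proposition B.1.** *If $h_T$ is measurable and differentiable at $x_T$, then $I(U;Y)\le\mathrm{GIF}_T(\tau;x)+o(\tau)$ as $\tau\to0^+$.*

*Proof.* Step 1 and the identity $B^\top B=M$ are unchanged. Fix $\varepsilon>0$. Differentiability of $\psi$ at $0$ and its boundedness give a constant $C_\varepsilon$ with

$$\|\psi(u)-Bu\|\le\varepsilon\|u\|+C_\varepsilon\|u\|^2\qquad\text{for all }u.$$

Step 3 then yields $\limsup_{\tau\to0^+}\sqrt{2I(U;Y)/\tau}\le\sqrt{\operatorname{tr}M}+\varepsilon\sqrt d$. Let $\varepsilon\to0$ and use the same expansion of GIF. □

### B.2 Optimality of the Error Exponent

**Proposition B.2.** *There is a model satisfying Assumption 2.1 for which*

$$I(U;Y)-\mathrm{GIF}_T(\tau;x)\ge\sqrt{8/\pi}\;\tau^{3/2}-O(\tau^2),\qquad\tau\to0^+.$$

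*Proof.* Take $d=m=1$, $V=2$, $x_T=0$, $W=(1,-1)^\top$, $b=0$, and $h_T(u)=u+u|u|$. Assumption 2.1 holds with $J=K=1$. Here $p=(\frac12,\frac12)$ and $M=1$, so $\mathrm{GIF}_T(\tau;x)=\frac12\log(1+\tau)\le\tau/2$.

Put $H:=h_T(U)$ and $S:=\tanh H$. The ratios $R_1,R_2$ are $1\pm S$, and $\mathbb ES=0$ by symmetry. The equalities in Eq. 7 give $I(U;Y)=\mathbb Eg(S)$, where

$$g(s):=\tfrac12\big(\phi(1+s)+\phi(1-s)\big).$$

Since $g(0)=g'(0)=0$ and $g''(s)=1/(1-s^2)\ge1$ on $(-1,1)$, we have $g(s)\ge s^2/2$. Moreover,

$$S^2=\frac{\sinh^2H}{1+\sinh^2H}\ge\frac{H^2}{1+H^2}\ge H^2-H^4\ge U^2+2|U|^3-H^4.$$

Take expectations, using $\mathbb E|U|^3=\sqrt{8/\pi}\,\tau^{3/2}$ and $\mathbb EH^4=O(\tau^2)$. This gives $I(U;Y)\ge\tau/2+\sqrt{8/\pi}\,\tau^{3/2}-O(\tau^2)$, as required. □
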